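\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

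\title[The EnSMF and the Bayesian Filter]{Convergence of the Ensemble Stochastic Map Filter to the Bayesian Filter under Closure, and Two Exponential Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G35, 65C35; secondary 93E11}
\keywords{nonlinear filtering, transport ensemble filters, triangular maps, propagation of chaos, relative entropy, curse of dimensionality}

\begin{document}

\begin{abstract}
The ensemble stochastic map filter (EnSMF) fits a triangular map to its forecast ensemble by maximum likelihood and uses that map to move the same particles. Jorgensen, Baptista, Hoffmann and Marzouk proved that, for a fixed set of features, it converges to a mean-field limit, with constants at least exponential in the dimension and the horizon. We compare the interacting ensemble with the Bayesian filter itself. Suppose the map is chosen from a family of at most $e^{\kappa}$ members that is closed under forecasting, up to a defect $\alpha$ in R\'enyi divergence of order $J+1$. After $J$ cycles, the $N$ particles can then be coupled with an i.i.d.\ sample from the Bayesian filter so that the expected fraction that differ is at most $10J^{3/2}(\kappa/N+\alpha)^{1/2}$. No Lipschitz constant enters. For uniformly mixing signals there is a corresponding bound for all times. It follows that suitable growing families make the EnSMF consistent for Lipschitz models with Gaussian noise and a sub-Gaussian initial law.

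Exactness of the mean-field limit cannot replace closure. In one model with an exact mean-field limit, the necessary ensemble size is exponential in the dimension $n$, with a rate given by a Lyapunov exponent, while one more feature per coordinate makes $N\gg n\log n$ sufficient. In a second such model, which is uniformly mixing, the error is of order one after $2\log N$ cycles.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem Statement}
Let $X^0\sim\mu^0$ on $\R^n$. For $j\ge1$, given the past, let $(X^j,Y^j)\in\R^n\times\R^m$ have law $K^j(X^{j-1},\cdot)$, where $K^j$ is a Markov kernel. The main example is
\begin{equation}\label{eq:model}
X^j=\Psi(X^{j-1})+\xi^j,\qquad Y^j=h(X^j)+\eta^j,
\end{equation}
with independent noises. Write $B_y\pi$ for the conditional law of $x$ given $y$ under a joint law $\pi$. The \emph{Bayesian filter} $\mu^{a,j}=\Law(X^j\mid Y^{1:j})$ satisfies
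\[
\mu^{a,0}=\mu^0,\qquad \mu^{a,j}=B_{Y^j}\bigl(\mu^{a,j-1}K^j\bigr).
\]

The EnSMF of Spantini, Baptista and Marzouk \cite{SBM} approximates this recursion using simulations of $K^j$. Let $\gamma_{\mathrm G}=\cN(0,I_n)$. We call a Borel map $S:\R^n\times\R^m\to\R^n$ \emph{admissible} if every $S(\cdot,y)$ is a bijection and $(S(\cdot,y)^{-1})_\sharp\gamma_{\mathrm G}$ has a positive density $q_S(x\mid y)$, Borel in $(x,y)$. For a monotone triangular map,
\[
-\log q_S=\tfrac12|S|^2-\sum_{k=1}^n\log\partial_{x_k}S_k+\tfrac n2\log 2\pi .
\]
The \emph{stochastic map} associated with $S$ and an observation $y^\star$ is
\[
T^S_{y^\star}(x,y)=S(\cdot,y^\star)^{-1}\bigl(S(x,y)\bigr).
\]
Fix finite families $\cS^j$ of admissible maps with $\log|\cS^j|\le\kappa$, and a tolerance $\tau\ge0$. For example, a family with $p$ parameters, each stored in $b$ bits, has $\kappa=pb\log2$.

\begin{algo}[EnSMF]\label{alg}
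Draw $x^{a,0}_1,\dots,x^{a,0}_N$ independently from $\mu^0$. For $j=1,2,\dots$:
\begin{enumerate}
\item \emph{Forecast.} Draw $(x^{f,j}_\ell,y^{f,j}_\ell)\sim K^j(x^{a,j-1}_\ell,\cdot)$ independently for $\ell\le N$.
\item \emph{Fit.} As a Borel function of the forecast ensemble, choose $\hat S^j\in\cS^j$ that minimizes $-\frac1N\sum_\ell\log q_S(x^{f,j}_\ell\mid y^{f,j}_\ell)$ to within $\tau$.
\item \emph{Analysis.} Set $x^{a,j}_\ell=T^{\hat S^j}_{Y^j}(x^{f,j}_\ell,y^{f,j}_\ell)$ and $\hat\mu^{a,j}_N=\frac1N\sum_\ell\delta_{x^{a,j}_\ell}$.
\end{enumerate}
The simulation noise is independent of the signal and the observations.
\end{algo}

The ensemble is never split, reweighted or resampled. The particles interact through $\hat S^j$, and their dependence is carried into the next cycle.

An important special case has components $S_k=a_k(x_k-c_k-\theta_k^\top f_k(x_{1:k-1},y))$, with given features $f_k$. Maximum likelihood over all real coefficients makes $\hat\theta_k$ the least-squares slope of $x_k$ on $f_k$. The point $w=T^{\hat S}_{y^\star}(x,y)$ is then computed from
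\begin{equation}\label{eq:ls}
w_k=x_k+\hat\theta_k^\top\bigl(f_k(w_{1:k-1},y^\star)-f_k(x_{1:k-1},y)\bigr),\qquad k=1,\dots,n.
\end{equation}
We call this the \emph{least-squares EnSMF}. Its \emph{mean-field limit} uses population slopes in place of sample slopes.

This paper considers two questions.
\begin{enumerate}
\item When does the interacting ensemble behave like a sample from the Bayesian filter, with $N$ polynomial in the horizon and in the number of map parameters?
\item Is it enough that the mean-field limit equals the Bayesian filter?
\end{enumerate}

\subsection{Related Work}
The starting point is the work of Jorgensen, Baptista, Hoffmann and Marzouk \cite{JBHM}. They treat a class of transport ensemble filters that contains the ensemble Kalman filter (EnKF) and the least-squares EnSMF. For Lipschitz models with sub-Gaussian noise, they show that the ensemble is within $O(N^{-1/2})$, in $W_2$, of an i.i.d.\ sample from the mean-field limit. Their proof is a synchronous coupling. For the EnSMF it uses a Lipschitz bound exponential in $n$, and a moment bound that is raised to the power $1+2n$ in each cycle. They do not estimate the distance to the Bayesian filter. They ask for time-uniform bounds and name ergodicity among the hypotheses that might give them.

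Al-Jarrah, Hosseini, Jin, Martino and Taghvaei \cite{AHJMT} compare a filter based on conditional Brenier maps with the Bayesian filter. They assume strongly convex, smooth potentials, and they remove the interaction by drawing independent particles at each step. Li, Zhao and Li \cite{LZL} propagate the one-step errors of a flow-based filter under a stability hypothesis on the exact recursion. For the EnKF, accuracy relative to the Bayesian filter is known in near-Gaussian and near-linear settings over finite horizons \cite{CHSV,CMSV}, and long-time results for linear models include \cite{DNR,HPS}. Particle filters are consistent, and localized versions have dimension-free errors for weakly interacting models \cite{RvH}. To our knowledge, convergence to the Bayesian filter has not previously been proved for the nonlinear EnSMF with its reuse of particles. On the negative side, the EnKF can diverge on stable models \cite{KMT}. In our examples the mean-field filter is exact, and the failure comes entirely from amplified sampling error.

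Several of our tools are borrowed. Charging an estimator for its description length is the method of Barron and Cover \cite{BC}; see also \cite{XR}. Relative entropy is an established route to propagation of chaos \cite{JW}, and Boyen and Koller \cite{BK} used its contraction to study approximate filters. Our closure defect is analogous to the inherent Bellman error \cite{MS}, and Proposition~\ref{prop:hybrid} is a version of the simulation lemma \cite{KS}. Lemma~\ref{lem:cond} is the commutative case of Rouchon's fidelity inequality \cite{Rou}. The use of negative moments for a two-point motion with a positive Lyapunov exponent follows Baxendale and Stroock \cite{BS}. The main new step is Lemma~\ref{lem:step}, an entropy inequality for the combination of maximum likelihood and the stochastic map.

\subsection{Main Results}
We measure the error by
\[
\cE_j=\inf\ \E\Bigl[\frac1N\#\{\ell:\ x^{a,j}_\ell\ne v_\ell\}\Bigr].
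\]
The infimum is over random vectors $v_1,\dots,v_N$, on extensions of the probability space, that are i.i.d.\ with law $\mu^{a,j}$ given $Y^{1:j}$. Thus $\cE_j$ measures propagation of chaos toward the Bayesian filter. For every Borel $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{eq:test}
\E\bigl|\hat\mu^{a,j}_N(\varphi)-\mu^{a,j}(\varphi)\bigr|\le2\cE_j+N^{-1/2}.
\end{equation}

Our hypothesis is \emph{closure} (Definition~\ref{def:closed}). It asks that whenever a posterior represented by the family is forecast one step, the new conditional law is again represented, up to a defect $\alpha$ in R\'enyi divergence of a suitable order. Under closure alone, Theorem~\ref{thm:finite} gives
\[
\cE_J\le10\,J^{3/2}\sqrt{\kappa/N+\alpha+\tau}.
\]
The dimensions enter only through $\kappa$ and $\alpha$. Neither the model nor the maps need be continuous. If the signal is also uniformly mixing, Theorem~\ref{thm:uniform} replaces $10J^{3/2}$ by a constant depending only on the mixing.

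Section~\ref{sec:app} constructs closed families for \eqref{eq:model} with Gaussian process noise. For Lipschitz $\Psi,h$, Gaussian observation noise and a sub-Gaussian initial law, families that use no knowledge of $\Psi$ or $h$ beyond bounds give an algebraic rate at each fixed time. The rate is uniform in time if $\Psi$ is bounded. If $\Psi$ is bounded with range in an unknown subspace of fixed dimension, and the likelihood is known, the time-uniform rate is $\sqrt{n/N}$ up to logarithms.

Section~\ref{sec:lower} answers the second question in the negative. It gives two models that satisfy the assumptions of \cite{JBHM} and have an exact mean-field limit.
\begin{itemize}
\item In the first (Theorem~\ref{thm:dim}), the maps use nearest neighbors only, and one analysis step needs $N=e^{(2\Lambda+o(1))n}$ particles, where $\Lambda\approx\log\pi$. One additional feature per coordinate closes the family. The mean-field limit is unchanged, but $N\gg n\log n$ now suffices.
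\item In the second (Theorem~\ref{thm:time}), $n=4$, $\Psi$ is bounded and smooth, and the process noise is Gaussian. The error is of order one after $2\log N$ cycles.
\end{itemize}
So at least exponential dependence on both dimension and horizon is unavoidable under the assumptions of \cite{JBHM}, and ergodicity alone does not give time-uniform propagation of chaos.

The upper bounds hold in expectation and concern the number of particles. We make no claim about the cost of fitting or evaluating the maps, or about optimality of the exponent $3/2$.

\subsection{Notation and Basic Definitions}
We write $|\cdot|$ for the Euclidean norm, $\phi$ for a standard Gaussian density in any dimension, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. We fix a version of $B_y\pi$ that is jointly measurable in $(y,\pi)$. For a law $r$ on $\R^m$, $q_S\otimes r$ denotes $q_S(x\mid y)\,\dd x\,r(\dd y)$. For probability measures and $\lambda>0$, put
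\[
A(\mu,\nu)=\int\sqrt{\dd\mu\,\dd\nu},\qquad \sd=\sqrt{1-A^2},\qquad
R_\lambda(\mu\|\nu)=\frac1\lambda\log\int\Bigl(\frac{\dd\mu}{\dd\nu}\Bigr)^{\lambda}\dd\mu .
\]
Here $R_\lambda$ is the R\'enyi divergence of order $1+\lambda$, and it is infinite unless $\mu\ll\nu$. The function $\sd$ is the sine of the angle between the square roots of the densities. It is a metric, and $\TV^2\le\sd^2\le\KL\le R_\lambda$. We also use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Gibbs variational inequality:} $\int f\,\dd\mu\le\KL(\mu\|\nu)+\log\int e^f\dd\nu$.
\item[(F2)] \emph{Marton's inequality} \cite{Mar}: any law $P$ of $N$ particles has a coupling with $\nu^{\otimes N}$ in which the expected fraction of unequal particles is at most $(\KL(P\|\nu^{\otimes N})/(2N))^{1/2}$. It is built from successive maximal couplings, so it is measurable in $(P,\nu)$.
\item[(F3)] \emph{Contraction} \cite{DLM}: if $\TV(K(x,\cdot),K(x',\cdot))\le1-\gamma$ for all $x,x'$, then $\KL(\mu K\|\nu K)\le(1-\gamma)\KL(\mu\|\nu)$ and $1-A(\mu K,\nu K)\le(1-\gamma)(1-A(\mu,\nu))$.
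\end{enumerate}

\section{Fitted Posteriors and Proof Strategy}

\subsection{Fitted Posteriors and Closure}
Each fitted map defines a \emph{fitted posterior} $\nu^j$. We write $\sigma^j$ for the exact forecast of the previous one:
\[
\nu^0=\mu^0,\qquad \nu^j=q_{\hat S^j}(\cdot\mid Y^j),\qquad \sigma^j=\nu^{j-1}K^j .
\]
The algorithm does not sample from $\nu^j$ for $j\ge1$. These random laws serve as the intermediate objects in our proof, in place of the mean-field limit. For a joint law $\sigma$ with $y$-marginal $\sigma_Y$, define the fitting error by
\[
\varepsilon(\sigma,S)^2=\int\sd\bigl(B_y\sigma,\,q_S(\cdot\mid y)\bigr)^2\,\sigma_Y(\dd y),\qquad \varepsilon_j=\varepsilon(\sigma^j,\hat S^j).
\]

\begin{definition}[Closure]\label{def:closed}
The families are \emph{$(\alpha,\lambda)$-closed at time $j$} if the following holds. For $\nu=\mu^0$ when $j=1$, and for every $\nu=q_S(\cdot\mid y)$ with $S\in\cS^{j-1}$ and $y\in\R^m$ when $j\ge2$, there are $S^\circ\in\cS^j$ and a law $r$ on $\R^m$ such that
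\[
R_\lambda\bigl(\nu K^j\,\big\|\,q_{S^\circ}\otimes r\bigr)\le\alpha .
\]
\end{definition}

The law $r$ is unrestricted, so the family does not have to model the distribution of the observations. Throughout, we set
\[
\Delta=\kappa/N+\alpha+\tau .
\]

\subsection{Idea of the Proof}
Take $\alpha=\tau=0$, and suppose the forecast particles are i.i.d.\ from $q_{S^\circ}\otimes r$. On the event that $S$ is selected, the likelihood of $S$ is at least that of $S^\circ$. The law of the ensemble restricted to this event is therefore dominated by $(q_S\otimes r)^{\otimes N}$. For every $y^\star$, the stochastic map sends this dominating measure exactly to $q_S(\cdot\mid y^\star)^{\otimes N}$. Given the selected map, the analysis ensemble thus has density at most $1/\P(\hat S=S)$ with respect to an i.i.d.\ sample from the fitted posterior. On average this costs at most $\kappa$ in relative entropy, however sensitive the map may be.

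We show that these costs add from one cycle to the next. This keeps the ensemble close enough to independence for each fit to be accurate. The error $\varepsilon_j$ is an average over observations predicted by the filter itself, so we finish by comparing those observations with the true ones.

\section{Proving Convergence to the Bayesian Filter}

\subsection{Convergence Statements}

\begin{theorem}\label{thm:finite}
Let $J\ge1$, and suppose the families are $(\alpha,J)$-closed at times $1,\dots,J$. Then for every $N\ge1$ and $1\le j\le J$, Algorithm~\ref{alg} satisfies
\[
\max\bigl\{\cE_j,\ \E\,\TV(\nu^j,\mu^{a,j})\bigr\}\le10\,j^{3/2}\sqrt\Delta .
\]
\end{theorem}

\begin{assumption}[Uniform mixing]\label{ass:mix}
There is $\Gamma<\infty$ such that $R_1(K^j(x,\cdot)\|K^j(x',\cdot))\le\log\Gamma$ for all $j,x,x'$.
\end{assumption}

In \eqref{eq:model} with $|\Psi|\le L$ and $\xi^j\sim\cN(0,I_n)$, this holds with $\Gamma=e^{4L^2}$, whatever the conditional law of $Y^j$ given $X^j$.

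\begin{theorem}\label{thm:uniform}
Suppose Assumption~\ref{ass:mix} holds and the families are $(\alpha,4\Gamma)$-closed at all times. Then for every $N\ge1$,
\[
\sup_{j\ge1}\ \max\bigl\{\cE_j,\ \E\,\TV(\nu^j,\mu^{a,j})\bigr\}\le41\,\Gamma^{7/2}\sqrt\Delta .
\]
\end{theorem}

\subsection{Controlling One Analysis Step}

\begin{lemma}\label{lem:cond}
For joint laws $\pi,\pi'$, we have $\int\sd(B_y\pi,B_y\pi')^2\,\pi_Y(\dd y)\le\sd(\pi,\pi')^2$.
\end{lemma}

\begin{proof}
Disintegration gives $A(\pi,\pi')=\int A(B_y\pi,B_y\pi')\sqrt{\dd\pi_Y\,\dd\pi'_Y}$. By Cauchy--Schwarz, its square is at most $\int A(B_y\pi,B_y\pi')^2\,\pi_Y(\dd y)$.
\end{proof}

The next lemma allows arbitrary dependence between the forecast particles.

\begin{lemma}\label{lem:step}
Fix $j$. Suppose $R_\lambda(\sigma\|q_{S^\circ}\otimes r)\le\alpha$ for some $S^\circ\in\cS^j$ and some $r$. Let the forecast ensemble have law $P$, and suppose that
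\[
H=\Bigl(1+\frac1\lambda\Bigr)\frac{\KL(P\|\sigma^{\otimes N})}N+\Delta
\]
is finite. Let $p_S=P(\hat S^j=S)$. Let $P_{S,y^\star}$ be the conditional law, given $\hat S^j=S$, of the ensemble after applying $T^S_{y^\star}$ to each particle. Then, for every $y^\star$,
\begin{align}
\sum_Sp_S\,\KL\bigl(P_{S,y^\star}\,\big\|\,q_S(\cdot\mid y^\star)^{\otimes N}\bigr)&\le NH,\label{eq:step1}\\
\sum_Sp_S\,\varepsilon(\sigma,S)^2&\le6H.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Write $\pi_S=q_S\otimes r$ and $\pi_\circ=\pi_{S^\circ}$. Apply (F1) to $P$ and $\sigma^{\otimes N}$, with $f=\lambda\log(\dd\sigma^{\otimes N}/\dd\pi_\circ^{\otimes N})$. This gives
\begin{equation}\label{eq:change}
\KL(P\|\pi_\circ^{\otimes N})=\KL(P\|\sigma^{\otimes N})+\frac1\lambda\int f\,\dd P
\le\Bigl(1+\frac1\lambda\Bigr)\KL(P\|\sigma^{\otimes N})+N\alpha .
\end{equation}
The right-hand side equals $NH-\kappa-N\tau$. Let $E_S$ be the set of ensembles for which $S$ is selected. The fitting rule implies
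\begin{equation}\label{eq:dom}
\frac{\dd\pi_\circ^{\otimes N}}{\dd\pi_S^{\otimes N}}
=\prod_{\ell=1}^N\frac{q_{S^\circ}(x_\ell\mid y_\ell)}{q_S(x_\ell\mid y_\ell)}\le e^{N\tau}\qquad\text{on }E_S .
\end{equation}

\emph{The ensemble.} For $p_S>0$, let $P_S=P(\cdot\mid E_S)$. By \eqref{eq:dom}, and because the sets $E_S$ form a partition,
\begin{align*}
\sum_Sp_S\KL(P_S\|\pi_S^{\otimes N})
&\le\sum_Sp_S\KL(P_S\|\pi_\circ^{\otimes N})+N\tau\\
&=\KL(P\|\pi_\circ^{\otimes N})+\sum_Sp_S\log\frac1{p_S}+N\tau\le NH .
\end{align*}
The last step uses \eqref{eq:change} and $\sum_Sp_S\log(1/p_S)\le\kappa$. Under $\pi_S$, the vector $S(x,y)$ has law $\gamma_{\mathrm G}$. Hence $(T^S_{y^\star})_\sharp\pi_S=q_S(\cdot\mid y^\star)$, and the data processing inequality gives \eqref{eq:step1}.

\emph{The fitted map.} Put $d_S=\sd(\pi_\circ,\pi_S)$. By \eqref{eq:dom},
\[
\pi_\circ^{\otimes N}(E_S)\le e^{N\tau/2}A(\pi_\circ,\pi_S)^N\le e^{N\tau/2-Nd_S^2/2}.
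\]
Therefore $\int\exp(Nd_{\hat S^j}^2/2)\,\dd\pi_\circ^{\otimes N}\le e^{\kappa+N\tau/2}$. Now (F1) and \eqref{eq:change} give $\sum_Sp_Sd_S^2\le2H$. By Lemma~\ref{lem:cond} and the triangle inequality,
\[
\varepsilon(\sigma,S)\le\sd(\sigma,\pi_S)\le\sqrt\alpha+d_S .
\]
The left-hand side of \eqref{eq:step2} is thus at most $2\alpha+4H\le6H$.
\end{proof}

\subsection{Entropy Bounds for the Interacting Particle System}
Let $W$ collect the initial particles and all random seeds of the forecast steps. Then $\hat S^j$ and $\sigma^j$ are functions of $(W,Y^{1:j-1})$. Besides the true law $\P$, we use the \emph{self-driven law} $\tilde\P$. Under $\tilde\P$, the variable $W$ has the same distribution, but $Y^j$ is drawn from $\sigma^j_Y$ given $(W,Y^{1:j-1})$.

Let $\cG_j$ be the $\sigma$-field generated by $\hat S^{1:j}$ and $Y^{1:j}$. Under either law, define
\[
D_j=\frac1N\,\E\,\KL\bigl(\Law(x^{a,j}_{1:N}\mid\cG_j)\,\big\|\,(\nu^j)^{\otimes N}\bigr).
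\]
Note that $D_0=0$.

\begin{proposition}\label{prop:entropy}
Suppose the families are $(\alpha,\lambda)$-closed at time $j$, and that $K^j$ satisfies the hypothesis of \textup{(F3)} with some $\gamma\in[0,1]$. Under each of $\P$ and $\tilde\P$,
\[
D_j\le H_j,\qquad \E\,\varepsilon_j^2\le6H_j,\qquad\text{where }H_j=(1+1/\lambda)(1-\gamma)D_{j-1}+\Delta .
\]
\end{proposition}

\begin{proof}
We may assume $D_{j-1}<\infty$. Condition on $\cG_{j-1}$, which fixes $\nu^{j-1}$ and $\sigma^j$. Write $x_\ell=x^{a,j-1}_\ell$ and $z_\ell=(x^{f,j}_\ell,y^{f,j}_\ell)$. Given $x_{1:\ell-1}$, the variable $z_\ell$ is independent of $z_{1:\ell-1}$ and has law $\Law(x_\ell\mid x_{1:\ell-1})K^j$. The chain rule, convexity and (F3) give
\begin{align*}
\KL\bigl(\Law(z_{1:N})\|(\sigma^j)^{\otimes N}\bigr)
&\le\sum_\ell\E\,\KL\bigl(\Law(z_\ell\mid x_{1:\ell-1})\|\sigma^j\bigr)\\
&\le(1-\gamma)\sum_\ell\E\,\KL\bigl(\Law(x_\ell\mid x_{1:\ell-1})\|\nu^{j-1}\bigr)\\
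&=(1-\gamma)\KL\bigl(\Law(x_{1:N})\|(\nu^{j-1})^{\otimes N}\bigr).
\end{align*}
Under both laws, the distribution of $Y^j$ given $(W,Y^{1:j-1})$ is $\cG_{j-1}$-measurable. So $Y^j$ is independent of $z_{1:N}$ given $\cG_{j-1}$. Consequently $\Law(x^{a,j}_{1:N}\mid\cG_j)$ is the measure $P_{\hat S^j,Y^j}$ of Lemma~\ref{lem:step}, with $P=\Law(z_{1:N}\mid\cG_{j-1})$. Closure lets us apply that lemma with $\sigma=\sigma^j$. Taking expectations proves both claims.
\end{proof}

\subsection{Comparing Fitted Posteriors with the Bayesian Filter}

\begin{proposition}\label{prop:hybrid}
For any kernels and families, $\E\,\TV(\nu^j,\mu^{a,j})\le2\sum_{i=1}^j\tilde\E\,\varepsilon_i$.
\end{proposition}

\begin{proof}
Fix $W$, and consider two laws of $(y^{1:j},x)$:
\[
M_j=\P(\dd y^{1:j})\,\mu^{a,j}(\dd x),\qquad
\tilde M_j=\tilde\P(\dd y^{1:j}\mid W)\,\nu^j(\dd x).
\]
Apply $K^j$ to the state and append the new observation to the history. This operation is a Markov kernel. It sends $M_{j-1}$ to $M_j$, and it sends $\tilde M_{j-1}$ to $\tilde\P(\dd y^{1:j}\mid W)\,B_{y^j}\sigma^j(\dd x)$. The total variation distance from the latter measure to $\tilde M_j$ is
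\[
\tilde\E\bigl[\TV(B_{Y^j}\sigma^j,\nu^j)\mid W\bigr]\le\tilde\E[\varepsilon_j\mid W].
\]
Since $M_0=\tilde M_0$, induction gives $\TV(M_j,\tilde M_j)\le\sum_{i\le j}\tilde\E[\varepsilon_i\mid W]$. Replacing the observation marginal of $\tilde M_j$ by that of $M_j$ moves $\tilde M_j$ by at most $\TV(M_j,\tilde M_j)$. Hence
\[
\int\TV(\nu^j,\mu^{a,j})\,\P(\dd y^{1:j})\le2\,\TV(M_j,\tilde M_j).
\]
Integrate over $W$, which is independent of the observations under $\P$.
\end{proof}

Under Assumption~\ref{ass:mix}, Jensen's inequality gives $A(K^j(x,\cdot),K^j(x',\cdot))\ge\Gamma^{-1/2}$. Since $\TV\le\sd$, (F3) applies with
\begin{equation}\label{eq:gamma}
\gamma=1/(2\Gamma).
\end{equation}

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:mix}, $\E\,\TV(\nu^j,\mu^{a,j})\le8\Gamma^3\max_{i\le j}\E\,\varepsilon_i$.
\end{proposition}

\begin{proof}
Let $\Phi_{i,j}\nu$ be the exact filter at time $j$ started from $\nu$ at time $i$. Let $L_\nu$ be the law of $Y^{i+1:j}$ when $X^i\sim\nu$.

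By (F3), a forecast step raises an affinity $A$ to at least $\gamma+(1-\gamma)A$. The square of this number is at least $\gamma^2+(1-\gamma^2)A^2$. A forecast step therefore multiplies $\sd^2$ by at most $1-\gamma^2$. Alternating this with Lemma~\ref{lem:cond} gives
\begin{equation}\label{eq:forget}
\int\sd(\Phi_{i,j}\nu,\Phi_{i,j}\nu')^2\,\dd L_\nu\le(1-\gamma^2)^{j-i}\,\sd(\nu,\nu')^2 .
\end{equation}
The functional $e^{R_1}$ is jointly convex, so $R_1(\mu K^l\|\nu K^l)\le\log\Gamma$ for all $\mu,\nu,l$. Data processing gives $R_1(L_\mu\|L_\nu)\le\log\Gamma$ as well.

Put $\bar\nu^i=B_{Y^i}\sigma^i=\Phi_{i-1,i}\nu^{i-1}$. Then
\[
\nu^j-\mu^{a,j}=\sum_{i=1}^j\bigl(\Phi_{i,j}\nu^i-\Phi_{i,j}\bar\nu^i\bigr).
\]
Given $(W,Y^{1:i})$, the later observations have law $L_{\mu^{a,i}}$. Change this law to $L_{\nu^i}$ by Cauchy--Schwarz and use \eqref{eq:forget}. Then change the law of $Y^i$ to $\sigma^i_Y$ in the same way. This gives
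\[
\E\,\sd(\Phi_{i,j}\nu^i,\Phi_{i,j}\bar\nu^i)
\le\sqrt\Gamma\,(1-\gamma^2)^{(j-i)/2}\,\E\,\sd(\nu^i,\bar\nu^i)
\le\Gamma\,(1-\gamma^2)^{(j-i)/2}\,\E\,\varepsilon_i .
\]
The geometric series is at most $2/\gamma^2=8\Gamma^2$.
\end{proof}

\subsection{Proof of the Convergence Results}

\begin{proof}[Proof of Theorems~\ref{thm:finite} and~\ref{thm:uniform}]
Given $\cG_j$, couple the ensemble with an i.i.d.\ sample from $\nu^j$ by (F2). Couple each member of that sample maximally with a draw from $\mu^{a,j}$, independently over the members. The resulting draws are i.i.d.\ from $\mu^{a,j}$ given $\cG_j$, hence also given $Y^{1:j}$. By Jensen's inequality,
\begin{equation}\label{eq:final}
\cE_j\le\sqrt{D_j/2}+\E\,\TV(\nu^j,\mu^{a,j}).
\end{equation}

For Theorem~\ref{thm:finite}, use Proposition~\ref{prop:entropy} with $\lambda=J$ and $\gamma=0$. Under both laws,
\[
H_j\le\Delta\sum_{i=0}^{j-1}(1+1/J)^i\le ej\Delta .
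\]
Proposition~\ref{prop:hybrid} then bounds the right-hand side of \eqref{eq:final} by
\[
\bigl(\sqrt{e/2}+2\sqrt{6e}\bigr)j^{3/2}\sqrt\Delta\le10j^{3/2}\sqrt\Delta .
\]

For Theorem~\ref{thm:uniform}, take $\gamma$ from \eqref{eq:gamma}, so that $\lambda=4\Gamma=2/\gamma$. Then $(1+1/\lambda)(1-\gamma)\le1-\gamma/2$, and $H_j\le4\Gamma\Delta$ for all $j$. Proposition~\ref{prop:stable} bounds the right-hand side of \eqref{eq:final} by
\[
\sqrt{2\Gamma\Delta}+8\Gamma^3\sqrt{24\Gamma\Delta}\le41\,\Gamma^{7/2}\sqrt\Delta .\qedhere
\]
\end{proof}

\section{Applications to Models with Gaussian Noise}\label{sec:app}
Let $u(x,y)>0$ be Borel, and suppose all its partial integrals over $x_k,\dots,x_n$ are finite. Define $S_k$ by applying the standard Gaussian quantile function to the conditional distribution function of $x_k$ given $(x_{1:k-1},y)$. The resulting \emph{Knothe--Rosenblatt map of $u$} is triangular and admissible, with $q_S(\cdot\mid y)\propto u(\cdot,y)$. Both constructions below use such maps. We take $\tau=0$ and $N\ge2$.

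\subsection{Consistency for Lipschitz Models}

\begin{corollary}\label{cor:lip}
Consider \eqref{eq:model} with standard Gaussian noises, and put $D=n+m$. Let $L\ge1$. Suppose $h$ is $L$-Lipschitz, $|\Psi(x)|$ and $|h(x)|$ are at most $L(1+|x|)$, and $\int e^{|x|/L}\mu^0(\dd x)\le L$. There are finite families of triangular maps $\cS^j$, depending only on $(n,m,L,N,j)$, such that
\[
\cE_j\le C\,(\log N)^{(D+1)/2}\,N^{-1/(2D+2)},\qquad C=C(n,m,L,j).
\]
If also $|\Psi|\le L$, the family and the constant can be chosen independently of $j$.
\end{corollary}

\begin{proof}
Write $\|z\|=|x|+|y|$ for $z=(x,y)$. Suppose $\int e^{|x|/s}\nu(\dd x)\le M$, with $s,M\ge1$. The forecast of $\nu$ has density
\[
\sigma(z)=\phi(y-h(x))\int\phi(x-\Psi(x'))\,\nu(\dd x').
\]
It is at most $1$ and is Lipschitz with a constant independent of $\nu$. For a constant $C_0=C_0(L)\ge1$ and every $x'$,
\begin{equation}\label{eq:growth}
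\|z\|\le C_0\bigl(1+|x'|+|x-\Psi(x')|+|y-h(x)|\bigr).
\end{equation}
With $s'=2C_0s$, it follows that $\sigma(z)\le C_1Me^{-2\|z\|/s'}$ for a constant $C_1\ge e$. Thus $\sigma(z)\le N^{-1}e^{-\|z\|/s'}$ whenever $\|z\|\ge t\coloneqq s'\log(C_1MN)$.

Partition $\R^D$ into cubes of side $\delta=N^{-1/(D+1)}$. Consider all functions
\[
u(z)=b(z)+N^{-1}e^{-\|z\|/s'},
\]
where $b$ is constant on cubes, takes values in $\delta\mathbb Z\cap[0,2]$, and vanishes on cubes that miss $\{\|z\|\le t\}$. Take their Knothe--Rosenblatt maps as the next family. Its log-cardinality is at most $C(t/\delta)^D\log N$.

On each cube that meets $\{\|z\|\le t\}$, round the supremum of $\sigma$ upward. This produces one such function with
\[
\sigma\le u,\qquad \int u\le1+C\delta t^D+C(s')^D/N .
\]
Since $R_\lambda(\sigma\,\|\,u/\!\int u)\le\log\int u$, the defect is at most $C\delta t^D$ for every $\lambda$.

For every $u$ in the family and every $y$, the conditional law is a mixture of a law supported in $\{|x|\le t+D\}$ and the law proportional to $e^{-|x|/s'}$. It therefore satisfies the moment hypothesis with $(s,M)$ replaced by $(2s',CMN)$. Starting from $s=M=L$, we obtain $t\le C(n,m,L,j)\log N$ at all times up to $j$. Hence $\Delta\le C(\log N)^{D+1}N^{-1/(D+1)}$, and Theorem~\ref{thm:finite} applies.

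If $|\Psi|\le L$, the term $|x'|$ can be dropped from \eqref{eq:growth}. The construction with $s=M=1$ then covers the forecast of every $\nu$, and Theorem~\ref{thm:uniform} applies.
\end{proof}

\subsection{A Time-Uniform Bound in High Dimension}

\begin{corollary}\label{cor:high}
Let $X^j=\Psi(X^{j-1})+\xi^j$ with $\xi^j\sim\cN(0,I_n)$ and any initial law. Suppose $\Psi$ is Borel, $|\Psi|\le L$, and the range of $\Psi$ lies in a subspace of dimension $d$. Suppose $Y^j$ given $X^j=x$ has a positive density $g(y\mid x)$ with respect to a $\sigma$-finite measure, bounded in $x$ for each $y$. There is a finite family of triangular maps, depending only on $(n,d,L,g,N)$, such that
\[
\sup_{j\ge1}\cE_j\le C(d,L)\sqrt{\frac{n\log N+(\log N)^{d+1}}N}.
\]
\end{corollary}

The subspace need not be known, and the constant does not depend on the dimension or precision of the observations. The constant obtained from the proof is exponential in $L^2$. The choice $d=n$ gives the Monte Carlo rate, up to logarithms, for every bounded $\Psi$ in fixed dimension.

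\begin{proof}
We use a moment approximation of Gaussian mixtures, in the spirit of \cite{GvdV}. Set $\lambda=4e^{4L^2}$. Every forecast has the form $p(x)g(y\mid x)$, where
\[
p(x)=\int\phi(x-Uv)\,G(\dd v),
\]
$U\in\R^{n\times d}$ is an isometry, and $G$ is a law on $\{|v|\le L\}\subset\R^d$. The isometries have an $N^{-1}$-net in operator norm with at most $(2N+1)^{nd}$ points. Replace $U$ by a nearest point $U'$ of the net, and call the resulting density $p'$. Joint convexity of $(a,b)\mapsto a^{1+\lambda}b^{-\lambda}$ gives $R_\lambda(p\|p')\le(1+\lambda)L^2/(2N^2)$.

We have $p'(x)=\phi(x)\psi(U'^\top x)$, with $\psi(t)=\int e^{t\cdot v-|v|^2/2}G(\dd v)$. Expand $\psi(t)=\sum_\beta m_\beta t^\beta/\beta!$, where $|m_\beta|\le L^{|\beta|}$. Keep the terms of degree at most $M=\lceil\log_2N\rceil$, and round each $m_\beta$ to a nearest multiple of $L^{|\beta|}/N$. The resulting polynomial $Q$ satisfies
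\[
|\psi(t)-Q(t)|\le2^{-M}e^{2L|t|_1}+N^{-1}e^{L|t|_1}\le2N^{-1}e^{2L|t|_1},
\]
where $|\cdot|_1$ is the $\ell^1$ norm. At most $(2N+1)^{(M+1)^d}$ polynomials arise in this way.

Set $\bar\psi=Q+2N^{-1}e^{2L|\cdot|_1}$. Then $\bar\psi\ge\psi>0$ and $Z=\int\phi\bar\psi\le1+C(d,L)/N$. The density $\bar p(x)=\phi(x)\bar\psi(U'^\top x)/Z$ satisfies
\[
R_\lambda(pg\,\|\,\bar pg)=R_\lambda(p\|\bar p)\le R_\lambda(p\|p')+\log Z\le C(d,L)/N .
\]
The Knothe--Rosenblatt maps of the functions $\bar pg$ therefore form a $(C/N,\lambda)$-closed family, with $\kappa\le(nd+(M+1)^d)\log(2N+1)$. Apply Theorem~\ref{thm:uniform}.
\end{proof}

\section{Exponential Lower Bounds}\label{sec:lower}
If $S$ does not depend on $y$, then $T^S_{y^\star}(x,y)=x$, however poorly $q_S$ fits the forecast. A mean-field filter can therefore be exact through cancellation between $S$ and its inverse. This section shows that such cancellation can be unstable.

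In both examples the observations are independent of the signal. The Bayesian filter is then the law of the signal, and the correct analysis step is to do nothing. The algorithm in \cite{JBHM} also raises the eigenvalues of each feature covariance to a fixed floor. A floor of at most $1/4$ is inactive on the events used below, so the lower bounds apply to that version too.

\subsection{Dependence on the Dimension}
Let $F(t)=\sin2\pi t+\cos2\pi t$. With independent standard Gaussians $\zeta_k$, define
\[
Z_1=\zeta_1,\qquad Z_k=F(Z_{k-1})+\zeta_k\quad(k\ge2).
\]
Consider one cycle of \eqref{eq:model} with $\Psi=0$, $h=0$, $\xi^1=(Z_1,\dots,Z_n)$ and $\eta^1\sim\cN(0,1)$. Take $f_1=y$. For $k\ge2$ we compare two choices:
\[
\text{\emph{one feature:} }f_k=\sin2\pi x_{k-1},\qquad
\text{\emph{two features:} }f_k=(\sin2\pi x_{k-1},\ \cos2\pi x_{k-1}).
\]
The population slope of $x_1$ on $y$ is zero. By \eqref{eq:ls}, the mean-field update is the identity, and hence exact, for both choices. By the \emph{grid filter} we mean Algorithm~\ref{alg} with $\tau=0$ and $S_k=x_k-c_k-\theta_k^\top f_k$, where all coefficients lie in $N^{-1}\mathbb Z\cap[-2,2]$.

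\begin{theorem}\label{thm:dim}
There are constants $c>0$ and $\Lambda$, with $|\Lambda-\log\pi|<10^{-6}$, for which the following holds. Fix $\epsilon\in(0,1)$, let $n=n(N)$ be arbitrary, and put $k_\pm=(1\pm\epsilon)(\log N)/(2\Lambda)$.
\begin{enumerate}
\item[(i)] With two features, the grid filter satisfies $\cE_1\le10\sqrt{3n\log(4N+1)/N}$.
\item[(ii)] With one feature, use either the grid filter or the least-squares EnSMF. Let $\varphi_k(x)=\cos(x_k-F(x_{k-1}))$. With probability tending to one as $N\to\infty$,
\[
\bigl|\hat\mu^{a,1}_N(\varphi_k)-\mu^{a,1}(\varphi_k)\bigr|\ge c
\qquad\text{for all integers }k_+\le k\le\min(n,N^{1/3}).
\]
\item[(iii)] For the filters in \textup{(ii)}, if $n\le k_-$, then $\frac1N\sum_\ell\min(1,|x^{a,1}_\ell-x^{f,1}_\ell|)\to0$ in probability. Here the $x^{f,1}_\ell$ are i.i.d.\ from $\mu^{a,1}$.
\end{enumerate}
\end{theorem}

The threshold is thus $N\approx\pi^{2n}$. Each $\varphi_k$ is bounded, has a fixed Lipschitz constant and involves two coordinates. The failure is therefore unrelated to the slow convergence of empirical measures in high dimension. Its cause is that the back-substitution \eqref{eq:ls}, viewed as a dynamical system in the index $k$, is chaotic.

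\begin{proof}
For (i), the family contains the map with $c_k=0$, $\theta_1=0$ and $\theta_k=(1,1)$. This map gives the exact conditional law, so $\alpha=0$. Also $\kappa\le3n\log(4N+1)$. Apply Theorem~\ref{thm:finite}.

For (ii) and (iii), the first $k$ output coordinates do not depend on the later coordinates. We may therefore work with exactly $K=\lfloor N^{1/3}\rfloor$ coordinates. We condition on the observation $y^\star$, which is independent of the ensemble. It suffices to prove the claims for each fixed $y^\star$.

\emph{Step I: the coefficients.} Given $Z_{1:k-1}$, the variable $Z_k\bmod1$ has a wrapped Gaussian density. By its Fourier series, this density differs from $1$ by at most $2\sum_{i\ge1}e^{-2\pi^2i^2}<10^{-8}$. In particular, the chain $Z_k\bmod1$ is uniformly ergodic, and its invariant density $\varpi$ obeys the same bound. For $k\ge2$, the population slope is
\[
\theta_k^*=1+\frac{\mathrm{Cov}(\sin2\pi Z_{k-1},\cos2\pi Z_{k-1})}{\mathrm{Var}(\sin2\pi Z_{k-1})}.
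\]
It lies within $10^{-7}$ of $1$ and converges to a limit $\theta^*$. Define
\[
\Lambda=\int_0^1\log|2\pi\theta^*\cos2\pi t|\,\varpi(t)\,\dd t .
\]
Since $\int_0^1\log|\cos2\pi t|\,\dd t=-\log2$, we have $|\Lambda-\log\pi|<10^{-6}$.

Let $\Theta_N\subset\R^K$ be the set defined by
\[
(\log N)^{-1}\le\sqrt N|\theta_1|\le\log N,\qquad |\theta_k-\theta_k^*|\le N^{-1/4}\quad(2\le k\le K).
\]
For least squares, $\sqrt N\hat\theta_1$ converges in law to $\cN(0,1)$. By Chebyshev's inequality for the sample moments, each of the other constraints fails with probability $O(N^{-1/2})$. Hence $\P(\hat\theta\in\Theta_N)\to1$. The same holds for the grid filter. Indeed, on the same events each component of the objective is a well-conditioned quadratic in $(c_k,\theta_k)$, with its minimizer inside the box. Its grid minimizer is then within $O(1/N)$ of the least-squares solution.

\emph{Step II: growth of the displacement.} Fix a deterministic $\theta\in\Theta_N$ and one forecast particle $(Z,y)$. By \eqref{eq:ls}, the displacement $\delta_k=w_k-Z_k$ satisfies
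\begin{equation}\label{eq:twopoint}
\delta_1=\theta_1(y^\star-y),\qquad
\delta_{k+1}=2\theta_{k+1}\sin(\pi\delta_k)\cos(2\pi Z_k+\pi\delta_k).
\end{equation}
Thus $\delta_k$ is measurable with respect to $\cF_{k-1}=\sigma(y,Z_{1:k-1})$. Put $k_0=\lfloor k_-\rfloor$. There is an event $E_N\in\cF_{k_0-1}$, not depending on $\theta$ and of probability $1-o(1)$, on which
\begin{gather*}
(\log N)^{-1}\le|y^\star-y|\le\log N,\qquad \min_{i<k_0}|\cos2\pi Z_i|\ge(\log N)^{-2},\\
\max_{k\le k_0}\Bigl|\sum_{i<k}\log|2\pi\theta^*_{i+1}\cos2\pi Z_i|-k\Lambda\Bigr|=o(\log N).
\end{gather*}
The second property follows from a union bound and the third from the ergodic theorem. On $E_N$, if $k<k_0$ and $|\delta_k|\le N^{-\epsilon/3}$, then \eqref{eq:twopoint} gives
\[
\delta_{k+1}=2\pi\theta^*_{k+1}\cos(2\pi Z_k)\,\delta_k\,\bigl(1+O(N^{-\epsilon/4})\bigr).
\]
By induction, for large $N$ and uniformly in $\theta\in\Theta_N$ and $k\le k_0$,
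\begin{equation}\label{eq:lyap}
\log|\delta_k|=-\tfrac12\log N+k\Lambda+o(\log N)\le-\tfrac\epsilon3\log N\qquad\text{on }E_N.
\end{equation}
In particular, $\E\min(1,|\delta_{1:k_0}|)\to0$ uniformly on $\Theta_N$.

\emph{Step III: persistence of the displacement.} Let $V(t)=|\sin\pi t|^{-1/3}$. We claim that
\begin{equation}\label{eq:drift}
\E[V(\delta_{k+1})\mid\cF_{k-1}]\le0.82\,V(\delta_k)+C
\end{equation}
for an absolute constant $C$. Write $\delta_{k+1}=a\cos\omega$, with $a=2\theta_{k+1}\sin\pi\delta_k$. Given $\cF_{k-1}$, the law of $\omega\bmod2\pi$ is at most $1+10^{-8}$ times the uniform law. Under the uniform law, $\E|\cos\omega|^{-1/3}\le\int_0^1t^{-1/3}\dd t=3/2$.

If $|a|\le1/100$, then $|\sin\pi\delta_{k+1}|\ge0.99\pi|a\cos\omega|$. Since $\theta_{k+1}\ge0.99$ for large $N$, the left-hand side of \eqref{eq:drift} is at most
\[
\tfrac32(1+10^{-8})(0.99^2\cdot2\pi)^{-1/3}\,V(\delta_k)\le0.82\,V(\delta_k).
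\]
Otherwise $1/100<|a|\le3$. The conditional density of $a\cos\omega$ is then bounded in $L^{5/3}$, and $V\in L^{5/2}([-3,3])$. H\"older's inequality bounds the left-hand side by a constant. This proves \eqref{eq:drift}.

By \eqref{eq:lyap}, $V(\delta_{k_0})\le N^{\epsilon/6+o(1)}$ on $E_N$. Also $\log(1/0.82)>1/6$. Iterating \eqref{eq:drift} gives $\E[V(\delta_k);E_N]\le C'$ for all $k_0+\epsilon\log N\le k\le K$ and large $N$, with $C'$ absolute. Markov's inequality yields an absolute $c_1>0$ such that, for these $k$,
\begin{equation}\label{eq:sep}
\E\sin^2(\pi\delta_k)\ge c_1 .
\end{equation}

\emph{Step IV: the law changes.} Let $G(t)=F(t)-\theta_k\sin2\pi t$. This is a sinusoid of period one with amplitude in $[1,1.01]$. By \eqref{eq:ls},
\[
w_k-F(w_{k-1})=\zeta_k+\chi,\qquad \chi=G(Z_{k-1})-G(Z_{k-1}+\delta_{k-1}).
\]
The variable $\chi$ is independent of $\zeta_k$ and satisfies $|\chi|<\pi$. The density bound in Step I gives $\E[\chi^2\mid\cF_{k-2}]\ge\sin^2(\pi\delta_{k-1})$. Using $1-\cos\chi\ge2\chi^2/\pi^2$ and \eqref{eq:sep}, we obtain
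\begin{equation}\label{eq:bias}
\mu^{a,1}(\varphi_k)-\E\varphi_k(w)=e^{-1/2}\,\E(1-\cos\chi)\ge2c
\end{equation}
for $k_0+\epsilon\log N+1\le k\le K$, where $c=e^{-1/2}c_1/\pi^2$. The constant $c$ does not depend on $\epsilon$. Repeating the argument with a smaller value of $\epsilon$ gives \eqref{eq:bias} for all $k_+\le k\le K$.

\emph{Step V: data-dependent coefficients.} The recursion \eqref{eq:ls} gives, for $\theta,\theta'\in\Theta_N$,
\[
|\delta_k(\theta)-\delta_k(\theta')|\le7^k(1+|y^\star-y|)\,\|\theta-\theta'\|_\infty .
\]
Choose a net of $\Theta_N$ with mesh $7^{-K}N^{-2}$ and log-cardinality $O(N^{2/3})$. For each point of the net, the transported particles are i.i.d. By Hoeffding's inequality, the empirical mean of $\varphi_k(w)$, or of $\min(1,|\delta_{1:k_0}|)$, deviates from its expectation by more than $N^{-1/8}$ with probability at most $2e^{-N^{3/4}/2}$. Take a union bound over the net and over $k$, and use the Lipschitz estimate to pass to all of $\Theta_N$. These deviations then tend to zero in probability, uniformly in $\theta$ and $k$. We may therefore substitute $\hat\theta$. Equation~\eqref{eq:bias} gives (ii), and Step II gives (iii).
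\end{proof}

\subsection{Dependence on the Horizon}
Consider \eqref{eq:model} on $\R^4$ with
\[
\Psi(x)=\bigl(\sin x_4\,\sin(x_2-x_3),\ 28\sin x_4,\ 28\sin x_4,\ 0\bigr),\qquad h=0 .
\]
Let $X^0$ and $\xi^j$ be standard Gaussian, and let $\eta^j$ be uniform on $\{-1,1\}$. Assumption~\ref{ass:mix} holds. Use the single feature $f_2=x_1+y$ for the second component, and no features for the others.

\begin{theorem}\label{thm:time}
In this model the mean-field limit of the least-squares EnSMF equals the Bayesian filter at all times. Nevertheless, for $\varphi(x)=\cos(x_2-x_3)$, with probability tending to one as $N\to\infty$,
\[
\bigl|\hat\mu^{a,j}_N(\varphi)-\mu^{a,j}(\varphi)\bigr|\ge0.08
\qquad\text{for all integers }2\log N\le j\le\sqrt N .
\]
\end{theorem}

\begin{proof}
Condition on the observations. Let $\theta^j$ be the fitted slope at time $j$. The analysis step adds $\theta^j(Y^j-\eta^j_\ell)$ to the second coordinate of particle $\ell$ and changes nothing else.

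\emph{Step I: a scalar recursion.} We suppress the particle index and put
\[
u=\sin\xi^j_4,\qquad \zeta(\theta)=\xi^j_2-\xi^j_3+\theta(Y^j-\eta^j).
\]
After the analysis at time $j$, we have $\sin x_4=u$ and $x_2-x_3=\zeta(\theta^j)$. Hence $\theta^{j+1}=G^N_j(\theta^j)$, where $G^N_j(\theta)$ is the sample slope of
\[
28u+\xi^{j+1}_2\qquad\text{on}\qquad u\sin\zeta(\theta)+\xi^{j+1}_1+\eta^{j+1}.
\]
For deterministic $\theta$, these pairs are i.i.d.\ across particles. We have $\E u^2=(1-e^{-2})/2$ and
\begin{equation}\label{eq:char}
\E\,e^{\mathrm i\zeta(\theta)}=e^{-1}e^{\mathrm i\theta Y^j}\cos\theta,\qquad |\E\cos2\zeta(\theta)|\le e^{-4}.
\end{equation}
The population slope is therefore
\[
G_j(\theta)=Y^ja(\theta)\sin2\theta,\qquad
a(\theta)=\frac{14e^{-1}\,\E u^2}{2+\E u^2\;\E\sin^2\zeta(\theta)}\in[1,1.01].
\]
For the last inclusion, the numerator lies in $[2.226,2.227]$ and the denominator in $[2.212,2.221]$. The first population slope is zero, and $G_j(0)=0$. So every mean-field update is the identity, and the mean-field filter is exact.

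The sample moments defining $G^N_j$ are averages of i.i.d.\ smooth functions of $\theta$. These functions and their first two derivatives are bounded in $L^2$. On $I=[-1.1,1.1]$, use $\sup_I|b|\le|b(0)|+\int_I|b'|$ for each centered average $b$. Chebyshev's inequality then gives
\begin{equation}\label{eq:ulln}
\P\Bigl(\sup_I|G^N_j-G_j|>t\Bigr)\le\frac C{Nt^2},\qquad 0<t\le1,
\end{equation}
with $C$ independent of $j$. The same bound holds for the derivative of $G^N_j-G_j$, and for the deviation of the sample mean of $\cos\zeta(\theta)$ from its expectation.

\emph{Step II: leaving the scale $N^{-1/2}$.} We have $\theta^1=O_\P(N^{-1/2})$. By \eqref{eq:ulln} and induction, for each fixed $j$, $\theta^j=O_\P(N^{-1/2})$ and
\[
\theta^{j+1}=2a(0)Y^j\theta^j+G^N_j(0)+o_\P(N^{-1/2}).
\]
The sums $s_\ell=\xi^1_{\ell,2}+\xi^1_{\ell,3}$ are independent of the differences $\xi^1_{\ell,2}-\xi^1_{\ell,3}$. They do not enter any $G^N_j$ with $j\ge1$. Condition on these differences and on all remaining randomness other than the $s_\ell$. Then $\theta^1$ is Gaussian with variance $1/(2N\hat v)$, where $\hat v$ is the sample variance of the feature. We have $\hat v\le3$ with probability tending to one. For fixed $j_0$,
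\[
\theta^{j_0}=\pm(2a(0))^{j_0-1}\theta^1+U+o_\P(N^{-1/2}),
\]
where $U$ and the sign are fixed by the conditioning. Consequently, for $M\ge1$,
\begin{equation}\label{eq:escape}
\limsup_{N\to\infty}\P\bigl(|\theta^{j_0}|<M/\sqrt N\bigr)\le CM2^{-j_0}.
\end{equation}

\emph{Step III: growth to order one.} Put $t_i=\min(1.5^iM/\sqrt N,\,1/2)$. We have $\sin2t\ge1.6t$ on $[0,1/2]$ and $\sin2t\ge0.8$ on $[1/2,1.1]$. Therefore, for $j=j_0+i$,
\[
t_i\le|\theta^j|\le1.1\ \text{ and }\ \sup_I|G^N_j-G_j|\le t_i/10
\quad\Longrightarrow\quad t_{i+1}\le|\theta^{j+1}|\le1.1 .
\]
By \eqref{eq:ulln}, the probability that the second hypothesis fails for some $i\le\sqrt N$ is at most $C/M^2+C/\sqrt N$. For large $N$, $t_{j-j_0}=1/2$ whenever $j\ge2\log N$. Let $N\to\infty$, then $j_0\to\infty$ in \eqref{eq:escape}, and finally $M\to\infty$. With probability tending to one,
\[
1/2\le|\theta^j|\le1.1\qquad\text{for all }2\log N\le j\le\sqrt N .
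\]
By \eqref{eq:char} and Step I, $\hat\mu^{a,j}_N(\varphi)=e^{-1}\cos^2\theta^j+o_\P(1)$ uniformly over these times. On the other hand, $\mu^{a,j}(\varphi)=e^{-1}$. Since $e^{-1}\sin^2(1/2)>0.084$, the theorem follows.
\end{proof}

\end{document}
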